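# The Sample Cost of Detecting Incorrect Bias in *h*-Dense Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman showed that a learner with error $h$ can be made to detect an incorrect bias, at error $h+\epsilon$, by appending a test on $O(1/\epsilon^2)$ examples. This paper shows that, in the worst case and up to logarithmic factors, no algorithm using the same hypothesis class can do better. Some classes can be learned from $m$ examples, while every such bias-evaluating algorithm of equal accuracy needs $m^2/\mathrm{polylog}(m)$. For fixed, sufficiently high reliability, the exponent 2 is optimal.

These classes have $h$ close to $1/2$, and this is unavoidable. When $h=1/2-\gamma$, a different construction, not necessarily efficient, needs only $\tilde O((m+1/\epsilon)/\gamma^2)$ examples. If the bias may also restrict which instances occur, the nearly quadratic lower bound holds already for $h$ close to $1/4$.

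## 1 Introduction

A learner in the model of [Valiant 84] is promised that its target lies in a known class. [Chrisman 89] asked for algorithms that remain trustworthy when this promise, the *bias*, is false. Such an algorithm must return an accurate hypothesis or report a bad bias, and it must do the former when the bias is correct. Chrisman's construction runs an existing learner and tests the result on fresh examples.

When the desired error is $\epsilon$ and a constant factor in it can be spared, the multiplicative Chernoff bound reduces this test to $O(1/\epsilon)$ examples. The situation is different in Chrisman's second theorem, which concerns the $h$-dense classes of [Amsterdam 88]. There the hypotheses are only guaranteed to approximate the target to within $h$. Distinguishing error $h$ from error $h+\epsilon$ takes about $1/\epsilon^2$ examples for constant $h$, which may be far more than learning took.

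It does not follow that bias evaluation is expensive. Suppose, for example, that the bias names a single concept $c_0$. An algorithm can compare $c_0$ with $O(1/\epsilon)$ examples and report any disagreement. If there is none, it runs the learner on fresh instances classified by $c_0$. The result is reliably within $h$ of $c_0$, and hence within $h+\epsilon$ of the target, although its error was never measured. A lower bound must exclude every indirect argument of this kind. It must also exclude algorithms that spend their extra examples on finding a hypothesis that is easier to verify.

This paper proves such a lower bound for algorithms that use the learner's hypothesis class. Suppose that $m$ examples suffice for error $h=1/2-\gamma$. The table gives the worst-case number needed for bias evaluation at the same error. Logarithmic factors are omitted. The failure probability is a sufficiently small constant, which may grow by a constant factor.

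| Setting | Necessary | Sufficient |
|---|---|---|
| Worst case over $1/4\le h<1/2$ | $m^2$ | $m^2$ |
| $\mathrm{polylog}(m)/m\le\gamma\le1/\mathrm{polylog}(m)$ | $m/\gamma$ | $m/\gamma^2$ |
| Fixed $0<h<1/2$ | $m$ | $m$ |
| Partial concepts, $h=1/4-o(1)$ | $m^2$ | $m^2$ |

Section 2 gives the definitions. Section 3.1 proves the lower bound, and Section 3.2 shows how to avoid the test when $h$ is away from $1/2$. Section 3.3 removes the loss in accuracy and compares the bounds. Section 3.4 treats partial concepts. Earlier work is discussed in Section 4.

## 2 The *h*-Dense Framework

The instance space $X$ is finite, although no upper bound depends on its size. A concept is a function $X\to\{-1,+1\}$. Examples have the form $(x,c(x))$, where $c$ is the target and $x$ is drawn from an unknown distribution $D$. Write $\mathrm{diff}_D(g,c)=\Pr_{x\sim D}[g(x)\ne c(x)]$ for the error of $g$.

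Hypotheses come from a class $C_1$, and the bias is the assumption that $c$ lies in a class $C_2$. The class $C_1$ is *$h$-dense* in $C_2$ if, for every $c\in C_2$ and every $D$, some $g\in C_1$ has error at most $h$. Algorithms may be randomized, and only their examples are counted.

**Definition 1** *An $(m,\alpha,\delta)$-learner draws $m\ge1$ examples and outputs $g\in C_1$. For every $c\in C_2$ and every $D$, it achieves $\mathrm{diff}_D(g,c)\le\alpha$ with probability at least $1-\delta$.*

We may assume that a learner returns some member of $C_1$ on every input. If an $(m,h,\delta)$-learner exists with $\delta<1$, then $C_1$ is $h$-dense in $C_2$.

**Definition 2** *An $(M,\alpha,\delta)$-evaluator draws at most $M$ examples and either outputs $g\in C_1$ or reports a bad bias. For every $D$:*

1. *If $c\in C_2$, it outputs a hypothesis of error at most $\alpha$ with probability at least $1-\delta$.*
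2. *For every target $c$, it outputs a hypothesis of error greater than $\alpha$ with probability at most $\delta$.*

These are Chrisman's conditions without the bound on running time. His sampling test gives the following.

**Fact 1 [Chrisman 89]** *For $\epsilon,\eta\in(0,1)$, an $(m,\alpha,\delta)$-learner yields an $(m+\lceil2\epsilon^{-2}\ln(2/\eta)\rceil,\ \alpha+\epsilon,\ \delta+\eta)$-evaluator.*

We also use the following standard bound, stated here in combination with Sauer's lemma. It holds for targets outside the class because taking symmetric differences with the target preserves the Vapnik-Chervonenkis (VC) dimension.

**Fact 2 [Blumer et al. 89]** *Let $H$ have VC dimension at most $v$, where $v\ge1$, and let $s\ge8/\rho$. For any target and distribution, the probability that some member of $H$ with error greater than $\rho$ agrees with $s$ random examples is at most $2(2s+1)^v2^{-\rho s/2}$.*

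## 3 The Cost of Bias Evaluation

### 3.1 Forcing a Large Test

Fix $0<\delta<1/2$. Let $X=\{0,1\}^L$ and $N=2^L$, and let $m$ be an integer with

$$\sqrt N\,L^7\le m\le N/L^7. \tag{1}$$

Throughout this subsection $L$ is sufficiently large. Asymptotic notation refers to $L\to\infty$ with $\delta$ fixed. Figure 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\langle f,g\rangle$ | $\frac1N\sum_xf(x)g(x)$, under which the $N$ parity functions are orthonormal |
| $n$ | the largest power of two not exceeding $N/L^6$ |
| $\chi_1,\dots,\chi_n$ | all parities of the first $\log_2n$ attributes, including the constant one |
| $b,\ \epsilon,\ \sigma$ | $b=20/\sqrt\delta,\quad\epsilon=b/\sqrt N,\quad\sigma=1200L^2\epsilon$ |
| $r,\ \lambda,\ \kappa$ | $r=(1-1/N)^m,\quad\lambda=m/(N-1),\quad\kappa=(1-r)/2+\epsilon$ |

*Figure 1: Notation*

The bias will assert that the target's correlation with most of the $\chi_j$ exceeds a threshold. The first lemma supplies the threshold, together with two distributions of correlations that will be hard to tell apart.

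**Lemma 1** *There are a number $a\in[-\sigma,0]$ and finitely supported distributions $\nu_0,\nu_1$ on $[a,a+\sigma]$ such that:*

1. *Both have mean zero, and their first $L$ moments agree.*
2. *$\nu_0(\{a\})\ge0.9$, while $\nu_1$ is supported on $[a+30\epsilon,a+\sigma]$.*

**Proof:** Take the $L+2$ nodes $0,\frac1{40},1,4,\dots,L^2$, and give node $v$ the weight $w_v=\prod_{v'\ne v}(v-v')^{-1}$. The coefficient of $t^{L+1}$ in the Lagrange interpolation of $t^l$ is zero for $0\le l\le L$, so $\sum_vw_vv^l=0$ for these $l$. The positive and negative parts of $w$, once normalized, therefore have the same first $L$ moments. Let $\nu_0$ be the part containing node $0$, and let $\nu_1$ be the other.

The weights at $0$ and $1/40$ have opposite signs. Moreover,

$$|w_0|=\frac{40}{(L!)^2},\qquad \sum_{i=1}^L|w_{i^2}|=\sum_{i=1}^L\frac{2}{(i^2-\frac1{40})(L-i)!\,(L+i)!}\le\frac4{(L!)^2}.$$

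Thus $\nu_0(\{0\})\ge10/11$, and $\nu_1$ is supported on $[1/40,L^2]$. Multiply all nodes by $1200\epsilon$ and subtract the common mean. □

The classes and the error level are defined as follows.

- $C_1$ contains the concepts that differ from some $\chi_j$ on at most a fraction $\kappa$ of $X$.
- $C_2$ contains the concepts $c$ with $\langle c,\chi_j\rangle\ge a+29\epsilon$ for all but at most $\delta n/2$ indices $j$.
- $h=(r-a-26\epsilon)/2$.

By (1), $1-r=(1+o(1))m/N$ and $\sigma=o(m/N)$. Hence

$$h=\frac12-(1+o(1))\frac m{2N}. \tag{2}$$

Let $T$ be the set of instances in a sample of size $m$. The learner chooses $j$ uniformly and forms the concept $g$ that equals $c$ on $T$ and $\chi_j$ elsewhere. It returns $g$ if $g\in C_1$, and returns $\chi_j$ otherwise.

The definition of $C_2$ refers to the uniform distribution, but the learner must handle every $D$. The next two lemmas show that memorizing $T$ compensates for any departure from uniformity. Write

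$$p_x=D(x)=\frac{1+u(x)}N,\qquad r_x=(1-p_x)^m,\qquad V=\frac1N\sum_xr_xu(x)^2,\qquad W=D(X\setminus T).$$

**Lemma 2** *For every $D$,*

$$\mathbb E W\le r-\frac{\lambda V}2,\qquad \mathrm{Var}\,W\le\sum_xp_x^2r_x\le\frac{2(1+V)}N.$$

*Also, $|T|/N$ has mean at most $1-r$ and variance at most $1/N$.*

**Proof:** We have $r_x=r\,(1-u(x)/(N-1))^m\le re^{-\lambda u(x)}$, so $r_x(1+\lambda u(x))\le r$. Multiplying by the nonnegative number $1+(1-\lambda)u(x)$ gives

$$r_x\big(1+u(x)+\lambda(1-\lambda)u(x)^2\big)\le r\big(1+(1-\lambda)u(x)\big).$$

Average over $x$. Since $\sum_xu(x)=0$, this gives $\mathbb EW+\lambda(1-\lambda)V\le r$. The first claim follows because $\lambda\le1/2$.

The events $x\notin T$ have nonpositive pairwise covariances, since $(1-p_x-p_{x'})^m\le r_xr_{x'}$. Together with $(1+u)^2\le2(1+u^2)$, this gives both variance bounds. Finally, convexity gives $\frac1N\sum_xr_x\ge r$, which bounds the mean of $|T|/N$. □

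**Lemma 3** *For every $c\in C_2$ and every $D$, with probability at least $1-3\delta/4$, the concept $g$ differs from $\chi_j$ on at most a fraction $\kappa$ of $X$ and*

$$\mathrm{diff}_D(g,c)\le h-\lambda V/8.$$

**Proof:** Let $Y_1=\langle c\mathbf 1_T,\chi_j\rangle$ and $Y_2=\langle cu\mathbf 1_{X\setminus T},\chi_j\rangle$. Then

$$2\,\mathrm{diff}_D(g,c)=\sum_{x\notin T}p_x\big(1-c(x)\chi_j(x)\big)=W-\langle c,\chi_j\rangle+Y_1-Y_2. \tag{3}$$

Since $j$ is independent of $T$, Bessel's inequality gives $\mathbb EY_1^2\le m/(Nn)\le1/N$ and $\mathbb EY_2^2\le V/n$. By Chebyshev's inequality and Lemma 2, each of the following fails with probability at most $1/b^2$:

$$|Y_1|\le\epsilon,\qquad |Y_2|\le b\sqrt{V/n},\qquad \frac{|T|}N\le1-r+\epsilon,\qquad W\le r-\frac{\lambda V}2+\epsilon\sqrt{2(1+V)}.$$

Also $\langle c,\chi_j\rangle\ge a+29\epsilon$ except with probability $\delta/2$. All five statements hold except with probability $\delta/2+4/b^2\le3\delta/4$. Assume that they do.

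The fraction of $X$ on which $g\ne\chi_j$ is $(|T|/N-Y_1)/2\le\kappa$. Furthermore,

$$W-Y_2\le r-\frac{\lambda V}2+\sqrt2\,\epsilon+3b\sqrt{V/n}\le r-\frac{\lambda V}4+\sqrt2\,\epsilon+\frac{9b^2}{\lambda n}\le r-\frac{\lambda V}4+2\epsilon.$$

The second step is the inequality of arithmetic and geometric means. The third uses $\lambda n\ge L\sqrt N/2$, which follows from (1). Substituting in (3) bounds twice the error by $r-a-26\epsilon-\lambda V/4=2h-\lambda V/4$. □

For the lower bound, define two distributions $\Pi_0,\Pi_1$ over targets. Under $\Pi_i$, draw $\theta_1,\dots,\theta_n$ independently from $\nu_i$ and put $f=\sum_j\theta_j\chi_j$. Then draw the values $c(x)\in\{-1,+1\}$ independently, with mean $f(x)$ truncated to $[-1,1]$.

**Lemma 4** *Fix $S\subseteq X$ with $|S|\le N/L^6$, and let $y$ be the restriction of $c$ to $S$. The following hold uniformly in $S$.*

1. *Under $\Pi_1$, $c\in C_2$ with probability at least $0.99$.*
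2. *The laws of $y$ under $\Pi_0$ and $\Pi_1$ have total variation distance $o(1)$.*
3. *Under $\Pi_0$, any index $J$ chosen as a function of $y$ satisfies $\theta_J=a$ with probability at least $0.9-o(1)$.*
4. *Under $\Pi_0$, any parity $\phi$ on $X$ chosen as a function of $y$ satisfies $|\langle c-f,\phi\rangle|\le\epsilon$ with probability at least $0.99$.*

**Proof:** Call a quantity *negligible* if it is $N^{-\omega(1)}$. Both $n\sigma^2$ and $|S|\sigma^2$ are $O(L^{-2})$.

Suppose that the coefficients are independent and that each has law $\nu_0$ or $\nu_1$. By Hoeffding's inequality, $\max_x|f(x)|>1/2$ has probability at most $2N\exp(-1/(2n\sigma^2))$, which is negligible. The same holds for each $f_j=f-\theta_j\chi_j$.

*Part 1.* Condition on coefficients for which $|f|\le1/2$. Then $\langle c,\chi_j\rangle$ has mean $\theta_j\ge a+30\epsilon$ and variance at most $1/N$. It falls below $a+29\epsilon$ with probability at most $1/b^2$. By Markov's inequality, $c\notin C_2$ with probability at most $2/(b^2\delta)=1/200$.

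*Part 2.* Fix $j$, and condition on values of the other coefficients for which $|f_j|\le1/2$. For $|t|\le\sigma$, let $P_t$ be the law of $y$ when $\theta_j=t$. No truncation occurs, and

$$\frac{P_t(y)}{P_0(y)}=\prod_{x\in S}(1+t\xi_x),\qquad \xi_x=\frac{y_x\chi_j(x)}{1+y_xf_j(x)}. \tag{4}$$

Under $P_0$ the $\xi_x$ are independent, have mean zero, and satisfy $|\xi_x|\le2$. The products $\prod_{x\in I}\xi_x$ for $I\subseteq S$ are therefore orthogonal, with squared norms at most $4^{|I|}$.

Expand (4) and average over $t$, once under $\nu_0$ and once under $\nu_1$. The terms of degree at most $L$ agree. The squared $L_2(P_0)$ distance between the two averages is thus at most

$$\sum_{l>L}\binom{|S|}l4^l(2\sigma^l)^2\le4\sum_{l>L}(4|S|\sigma^2)^l=L^{-\Omega(L)}.$$

This is negligible. By Cauchy-Schwarz, changing the law of one coefficient from $\nu_0$ to $\nu_1$ changes the law of $y$ negligibly in total variation. Change the $n$ coefficients one at a time.

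*Part 3.* Let $G_j$ be the event that $|f_j|\le1/2$ and that the variables in (4) satisfy

$$\Big|\sum_{x\in S}\xi_x\Big|\le4|S|\sigma+L^{2/3}\sqrt{|S|}.$$

Under $P_t$ the $\xi_x$ are independent, with means $t\,\mathbb E_{P_0}\xi_x^2$ of absolute value at most $4\sigma$. Hoeffding's inequality shows that $G_j$ fails with negligible probability.

On $G_j$, the logarithm of the ratio (4) has absolute value at most $\sigma|\sum_x\xi_x|+4|S|\sigma^2=o(1)$ for all $|t|\le\sigma$. Now condition on $y$ and on all coefficients except $\theta_j$. These determine both $G_j$ and $J$. By Bayes' rule, on $G_j$ the conditional probability that $\theta_j\ne a$ is at most $0.1+o(1)$. Hence

$$\Pr[\theta_J\ne a]\le(0.1+o(1))\sum_j\Pr[J=j]+\sum_j\Pr[G_j\text{ fails}]=0.1+o(1).$$

*Part 4.* Condition on coefficients for which $|f|\le1/2$. Apply Hoeffding's inequality and a union bound over all $N$ parities. Except with negligible probability, the contribution of $S$ to $\langle c-f,\phi\rangle$ has absolute value at most $L\sqrt{|S|}/N=o(\epsilon)$.

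Given $y$, the contribution of $X\setminus S$ has mean zero and variance at most $1/N$. Its absolute value exceeds $\epsilon/2$ with probability at most $4/b^2\le1/200$. □

**Theorem 1** *Fix $0<\delta<1/2$. Let $N=2^L$ be sufficiently large, let $m$ satisfy (1), and put $\epsilon=20/\sqrt{\delta N}$. There are classes $C_1,C_2$ on $\{0,1\}^L$ and a number $h$ satisfying (2) such that:*

1. *An $(m,h,\delta)$-learner exists. In particular, $C_1$ is $h$-dense in $C_2$.*
2. *Every $(M,h+\epsilon,1/3)$-evaluator has $M>N/L^6$.*

**Proof:** The first part follows from Lemma 3.

For the second, let $D$ be uniform and suppose that $M\le N/L^6$. Draw the evaluator's $M$ instances and its random choices in advance, independently of the target. Its response is then a function of the labels on a fixed set $S$, so Lemma 4 applies.

Under $\Pi_1$, the evaluator outputs a hypothesis with probability at least $0.99\cdot\frac23=0.66$. Under $\Pi_0$ it therefore does so with probability at least $0.66-o(1)$.

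When it outputs $g$, let $J$ be the first index such that $g$ differs from $\chi_J$ on at most a fraction $\kappa$ of $X$. Otherwise let $J=1$. By Parts 3 and 4 of Lemma 4, under $\Pi_0$ we have $\langle c,\chi_J\rangle\le a+\epsilon$ with probability at least $0.89-o(1)$. When this holds and $g$ is output,

$$2\,\mathrm{diff}_D(g,c)\ge1-\langle c,\chi_J\rangle-2\kappa\ge r-a-3\epsilon=2h+23\epsilon.$$

Thus, under $\Pi_0$, the evaluator outputs a hypothesis of error greater than $h+\epsilon$ with probability at least $0.55-o(1)$. For some fixed target this probability exceeds $1/3$, contradicting Definition 2. □

With $\gamma=1/2-h$, the lower bound can be written in two ways:

$$M=\Omega\!\left(\frac1{\epsilon^2\log^6(1/\epsilon)}\right)\qquad\text{and}\qquad M=\Omega\!\left(\frac m{\gamma\log^6m}\right).$$

The first shows that Fact 1 is optimal for these classes up to a polylogarithmic factor. The second compares evaluation with learning. Both hold even if the evaluator knows that $D$ is uniform and has unlimited time.

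### 3.2 Avoiding the Test

The example in the introduction suggests running the learner on instances classified by a member of $C_2$ that fits the data. The learner's guarantee then applies regardless of the real target. However, the error of this substitute target is added to the learner's error. Making it smaller than $\epsilon$ may take about $d/\epsilon$ examples, where $d$ is the VC dimension of $C_2$.

The algorithm in Figure 2 offsets the substitute's error instead. It finds a set shattered by the concepts that still fit the data, labels that set at random, and mixes a small amount of it into the learner's distribution. The learner does badly on these planted instances. To meet its guarantee, it must do better than promised on the real ones.

The following known bound limits the size of the planted set (see, for example, [Blanc et al. 24]).

**Lemma 5** *If an $(m,1/2-\gamma,\delta)$-learner exists with $0<\gamma\le1/2$ and $\delta<1/2$, then $C_2$ has VC dimension at most $m/(2\gamma)$.*

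**Proof:** It suffices to consider a shattered set of size $d>m$. Give it the uniform distribution and random labels. Given the sample and the output, the number of mistakes on any $d-m$ unseen instances is binomial with parameter $1/2$. The error is therefore at least $(d-m)/(2d)$ with probability at least $1/2$. Since $\delta<1/2$, we must have $(d-m)/(2d)\le1/2-\gamma$. □

> Given an $(m,\alpha,\delta)$-learner $A$ with $\alpha=1/2-\gamma$, and $\epsilon,\eta\in(0,1/2)$, put
>
> $$k_*=\frac{96\ln(m+1)\ln(6/\eta)}{\gamma^2},\qquad \beta=\min\Big\{\frac{\gamma^2}{32m\ln(m+1)},\frac\epsilon{k_*}\Big\},\qquad q=\Big\lceil\log_2\frac m\gamma\Big\rceil+1.$$
>
> Let $s$ be the least positive integer with $(2s+1)2^{-\beta s/4}\le\eta/(4q)$. Put $H_0=C_2$, and write $k_i$ for the VC dimension of $H_i$.
>
> 1. For $i=1,2,\dots$, draw $s$ fresh examples and let $H_i$ contain the members of $H_{i-1}$ that agree with them. If $H_i$ is empty, report a bad bias and halt. If $k_i\ge k_{i-1}/2$, set $H=H_i$ and $k=k_i$ and leave the loop.
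> 2. If $k<k_*$, choose any member of $H$. Run $A$ on fresh instances from $D$ classified by that member, and return its output.
> 3. If $k\ge k_*$, choose a set $Z$ of size $k$ shattered by $H$. For each labeling $\tau$ of $Z$, fix an extension $c_\tau\in H$. Draw $\tau$ uniformly. Let $U$ be uniform on $Z$ and put $w=\gamma k/(4m)$. Run $A$ on fresh instances from $(1-w)D+wU$ classified by $c_\tau$, and return its output.

*Figure 2: Bias Evaluation Without a Test of the Hypothesis*

Lemma 5 shows that $w\le1/8$. It also shows that the loop ends within $q$ rounds, since every round that does not end it more than halves the dimension.

**Lemma 6** *For any target $c$, except with probability $\eta/2$, either the algorithm reports a bad bias or every member of $H$ has error at most $\beta\max(k,1)$.*

**Proof:** In round $i$, condition on $H_{i-1}$ and apply Fact 2 with $v=\max(k_{i-1},1)$ and $\rho=\beta v/2$. The choice of $s$ gives $\beta s\ge16$, so $s\ge8/\rho$. The failure probability is at most

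$$2\big[(2s+1)2^{-\beta s/4}\big]^v\le\eta/(2q).$$

Sum over at most $q$ rounds. On leaving the loop, $k_{i-1}\le2k$, so $\rho\le\beta\max(k,1)$. □

**Lemma 7** *Let $c$ be any target. Suppose that $k\ge k_*$ and that every member of $H$ has error at most $\beta k$. Then the output $g$ of Step 3 satisfies $\mathrm{diff}_D(g,c)\le\alpha$ with probability at least $1-\delta-\eta/2$.*

**Proof:** Put $R=\gamma^2k/(16\ln(m+1))$. Then $\beta km\le R/2$ and $e^{-R/6}\le\eta/6$.

Call a draw *planted* if it comes from the component $U$, and *ordinary* otherwise. Let $F$ be the set of positions of ordinary draws on which $c_\tau\ne c$. The expected number of planted draws is $\gamma k/4$. Given $\tau$, the size of $F$ is binomial with mean at most $R/2$. Chernoff's bound gives

$$\Pr[\text{more than }\gamma k/2\text{ draws are planted}]\le e^{-\gamma k/12},\qquad \Pr[|F|>R]\le e^{-R/6}. \tag{5}$$

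Condition on the instances drawn, on which draws are planted, on the random choices of $A$, and on the labels of the planted draws. Let $Z_0$ contain the members of $Z$ that do not occur as planted draws. The labels $\tau$ on $Z_0$ are still independent and uniform.

For each set $F'$ of at most $R$ ordinary positions, let $g_{F'}$ be the output of $A$ when the ordinary draws are labeled by $c$ and the labels in $F'$ are flipped. There are at most $(m+1)^R=e^{\gamma^2k/16}$ such hypotheses, and none depends on the labels $\tau$ on $Z_0$.

By Hoeffding's inequality, each of them disagrees with $\tau$ on at least $|Z_0|/2-\gamma k/4$ points of $Z_0$, except with probability $e^{-\gamma^2k/8}$. Hence all of them do so except with probability $e^{-\gamma^2k/16}$.

This probability and the two in (5) are each at most $\eta/6$. Outside the three exceptional events, $g=g_F$ is one of the listed hypotheses and $|Z_0|\ge k-\gamma k/2$. Therefore

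$$\mathrm{diff}_U(g,c_\tau)\ge\frac12-\frac\gamma2=\alpha+\frac\gamma2.$$

Since $c_\tau\in C_2$, the guarantee of $A$ gives, except with probability $\delta$,

$$(1-w)\,\mathrm{diff}_D(g,c_\tau)+w\,\mathrm{diff}_U(g,c_\tau)\le\alpha.$$

Together these imply $\mathrm{diff}_D(g,c_\tau)\le\alpha-w\gamma/2=\alpha-\gamma^2k/(8m)$. Finally, $\mathrm{diff}_D(c_\tau,c)\le\beta k\le\gamma^2k/(8m)$, and the triangle inequality completes the proof. □

**Theorem 2** *Suppose that an $(m,\alpha,\delta)$-learner exists, where $0\le\alpha=1/2-\gamma<1/2$ and $\delta<1/2$. For all $\epsilon,\eta\in(0,1/2)$, the algorithm of Figure 2 is an $(M,\alpha+\epsilon,\delta+\eta)$-evaluator with*

$$M=O\!\left(\frac1{\gamma^2}\Big(m+\frac{\log(1/\eta)}\epsilon\Big)\log^3\frac m{\gamma\epsilon\eta}\right).$$

**Proof:** A target in $C_2$ belongs to every $H_i$, so a correct bias is never reported as bad.

Now let the target be arbitrary. Suppose that no report is made and that the conclusion of Lemma 6 holds. In Step 2, the substitute target has error at most $\beta k_*\le\epsilon$, and the output is within $\alpha$ of it except with probability $\delta$. In Step 3, Lemma 7 applies. The total probability of an output with error greater than $\alpha+\epsilon$ is thus at most $\delta+\eta$.

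The algorithm uses at most $qs+m$ examples, and $s=O(\beta^{-1}\log(q/(\beta\eta)))$. Substituting for $\beta$ and $q$ gives the bound. □

The algorithm searches $C_2$ for consistent concepts and shattered sets. Unlike Chrisman's construction, it is not claimed to preserve polynomial running time.

### 3.3 Another Look at the Cost

Fact 1 and Theorem 2 both give up $\epsilon$ in accuracy. This loss can be removed, because a learner that must work for every distribution always has a little accuracy to spare.

**Lemma 8** *For $0<\alpha\le1/2$, every $(m,\alpha,\delta)$-learner is also an $(m,\ \alpha-\alpha/(4m),\ 3\delta/\alpha)$-learner.*

**Proof:** Put $w=\alpha/(2m)$ and $\alpha'=(\alpha-w)/(1-w)$. Then $\alpha/2\le\alpha'\le\alpha-\alpha/(4m)$. Fix $c\in C_2$ and $D$, and let $\pi$ be the probability that the learner's error exceeds $\alpha'$.

Draw $z\sim D$. Run the learner on the mixture that returns $z$ with probability $w$ and otherwise draws from $D$. With probability $(1-w)^m\ge3/4$, every draw uses the second component. Conditional on this, the output has its usual law and is independent of $z$.

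If the output has error greater than $\alpha'$ under $D$, it misclassifies $z$ with probability at least $\alpha/2$. Its error under the mixture then exceeds $(1-w)\alpha'+w=\alpha$. Hence $\delta\ge\frac34\cdot\frac\alpha2\cdot\pi$. □

**Corollary 1** *Fix $\delta>0$, and let $6\delta<\alpha=1/2-\gamma<1/2$. Every $(m,\alpha,\delta)$-learner yields an $(M,\alpha,4\delta/\alpha)$-evaluator with*

$$M=O\!\left(\min\Big\{m^2,\ \frac m{\gamma^2}\log^3\frac m\gamma\Big\}\right),$$

*where the constant depends only on $\delta$. For $\delta=1/100$ and infinitely many $m$, there are classes and a value of $\alpha$ for which such a learner exists and every such evaluator has $M=\Omega(m^2/\log^{20}m)$.*

**Proof:** Apply Lemma 8, followed by Fact 1 or Theorem 2 with $\epsilon=\alpha/(4m)$ and $\eta=\delta/\alpha$. For the lower bound, use Theorem 1 with $m=\lceil\sqrt NL^7\rceil$ and $\alpha=h$, noting that $4\delta/h<1/3$. □

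The two constructions show why the distance from $1/2$ matters. When $h$ is well below $1/2$, guessing is much worse than the learner's guarantee. Any uncertainty left in $C_2$ can then be used to force extra accuracy out of the learner.

Near $1/2$, guessing is almost good enough, and planting has little effect. In Theorem 1, extra examples cannot be spent on further memorization either, because $C_1$ limits the number of exceptions. The evaluator is left needing to verify a correlation to within about $1/\sqrt N$, which the learner simply takes on trust.

### 3.4 Extending the Lower Bound

A bias may also assert that certain instances never occur, as a margin assumption does. Such assumptions are expressed by *partial concepts* [Alon et al. 21], which may be undefined on part of the instance space.

In Definitions 1 and 2, replace "$c\in C_2$" by the condition that some member of $C_2$ is defined and equal to $c$ throughout the support of $D$. Fact 1 and Lemma 8 are unaffected, so the $O(m^2)$ bound of Corollary 1 still holds. Figure 2, however, needs a substitute target that classifies every instance. The next theorem shows that this restriction is essential.

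**Theorem 3** *Let $\delta,L,N,m,\epsilon$ be as in Theorem 1. There are a class $C_1'$ of concepts, a class $C_2'$ of partial concepts, and a number $h'=1/4-o(1)$ such that an $(m,h',\delta)$-learner exists, but every $(M,h'+\epsilon,1/3)$-evaluator has $M>N/L^6$.*

**Proof:** Keep the notation of Section 3.1, and use the instance space $X\times\{-1,+1\}$. For each $c\in C_2$, let $C_2'$ contain the partial concept that equals $+1$ on the graph $\{(x,c(x)):x\in X\}$ and is undefined elsewhere. A distribution on this graph is the law of $(x,c(x))$ for some $x\sim D$. Its instances are exactly the examples of the original problem.

Let $\psi$ be a parity outside $\{\chi_1,\dots,\chi_n\}$. Define $[g,\psi]$ to be $-1$ at $(x,z)$ exactly when $\psi(x)=1$ and $g(x)\ne z$. Its error against the constant target $+1$ is

$$e(g,\psi)=D\{x:\psi(x)=1,\ g(x)\ne c(x)\}.$$

Let $C_1'$ contain all $[g,\psi]$ for which $g$ differs from some $\chi_j$ on at most a fraction $(\kappa+\epsilon)/2$ of $X$. Put $h'=(h+3\epsilon)/2$.

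*The learner.* Form $g$ and $j$ as in Section 3.1. Independently, choose $\psi$ uniformly from its $N-n\ge N/2$ possible values. Return $[g,\psi]$ if it lies in $C_1'$, and any member of $C_1'$ otherwise.

Let $K=\{g\ne c\}\subseteq X\setminus T$ and $B=\{g\ne\chi_j\}\subseteq T$. Parseval's identity and Lemma 2 give

$$\mathbb E\Big(\sum_{x\in K}p_x\psi(x)\Big)^2\le2\sum_xp_x^2r_x\le\frac{4(1+V)}N,\qquad \mathbb E\langle\mathbf 1_B,\psi\rangle^2\le\frac{2m}{N^2}\le\frac1N.$$

Thus, except with probability $3\delta/4+2/b^2\le\delta$, the conclusion of Lemma 3 holds, $\langle\mathbf 1_B,\psi\rangle\le\epsilon$, and

$$\sum_{x\in K}p_x\psi(x)\le2\epsilon\sqrt{1+V}\le2\epsilon+\frac{\lambda V}8+\frac{8\epsilon^2}\lambda\le3\epsilon+\frac{\lambda V}8.$$

The last step uses $\epsilon=o(\lambda)$. On this event,

$$2e(g,\psi)=\mathrm{diff}_D(g,c)+\sum_{x\in K}p_x\psi(x)\le h+3\epsilon=2h'.$$

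Resetting $g$ to $\chi_j$ wherever $\psi=-1$ does not change $[g,\psi]$. It leaves exceptions on a fraction $(|B|/N+\langle\mathbf 1_B,\psi\rangle)/2\le(\kappa+\epsilon)/2$ of $X$. Hence $[g,\psi]\in C_1'$.

*The lower bound.* Suppose that $M\le N/L^6$. Use the constant target $+1$ and the uniform distribution on the graph of $c$, where $c$ is drawn from $\Pi_0$ or $\Pi_1$. As in Theorem 1, under $\Pi_0$ the evaluator outputs some $[g,\psi]$ with probability at least $0.66-o(1)$. Let $g$ be within $(\kappa+\epsilon)/2$ of $\chi_J$. When there is no output, fix $J$ and $\psi$ arbitrarily.

The $\chi_j$ form a group that does not contain $\psi$, so $\langle f,\chi_J\psi\rangle=0$. By Lemma 4, with probability at least $0.88-o(1)$, both $\langle c,\chi_J\rangle\le a+\epsilon$ and $\langle c,\chi_J\psi\rangle\le\epsilon$. In that case any output satisfies

$$4e(g,\psi)\ge\langle1+\psi,\,1-c\chi_J\rangle-2(\kappa+\epsilon)\ge r-a-6\epsilon=4h'+14\epsilon.$$

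The evaluator therefore returns a hypothesis of error greater than $h'+\epsilon$ with probability at least $0.54-o(1)$, a contradiction. □

## 4 Related Work

The closest work is [Chrisman 89], which introduced bias evaluation and applied it to $h$-dense classes. Its test is related to the hypothesis filtering of [Etzioni 88]. I know of no earlier polynomial separation between the sample sizes needed for learning and for bias evaluation in this setting.

Several later lines of work ask when accuracy can be certified. Testable learning [Rubinfeld & Vasilyan 23] has a similar accept-or-reject requirement, but it tests an assumption about the distribution in agnostic learning. [Dughmi & Pour 26] obtain an essentially tight quadratic overhead for a different task: competing with distribution-specific error rates that can be certified from unlabeled data.

[Gastpar et al. 23] prove tradeoffs between learning and estimating an algorithm's error in overparameterized settings. [Luo & Barber 24] prove limits on black-box tests of an algorithm's performance. [Talwar 26] studies the evaluation of a given predictor whose training may have used the test set, including a version that stays sound when its assumptions fail. The evaluator considered here need not estimate anything. It knows both classes, chooses its own hypothesis, and may decline whenever the bias is false.

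Several ingredients of the proofs are borrowed. Weak learning by memorizing a sample and guessing elsewhere appears in [Goldman et al. 95]. Priors with matching moments are a standard tool for statistical lower bounds [Lepski et al. 99], [Cai & Low 11]. The use of square nodes in Lemma 1 follows the dual polynomial of [Špalek 08]. Giving a randomly labeled shattered set a small weight is the lower-bound device of [Ehrenfeucht et al. 89]. Figure 2 uses that device inside an algorithm, to force additional accuracy.

## 5 Conclusion

For evaluators confined to the learner's hypothesis class, Chrisman's test is optimal in the worst case up to logarithmic factors. Detecting an incorrect bias can nearly square the number of examples needed, and under the reliability conditions of Corollary 1 it never does more than square it. When concepts are total and the error is bounded away from $1/2$, nearly linear cost suffices. For partial concepts it does not.

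Two questions remain open. At error $1/2-\gamma$, the bounds on the worst-case overhead are about $1/\gamma$ from below and $\min\{m,1/\gamma^2\}$ from above, and the exact dependence between the two extremes is not settled here. It is also open when the savings of Theorem 2 can be obtained in polynomial time.
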